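\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\bigH}{\mathcal{H}}
\newcommand{\bigK}{\mathcal{K}}
\newcommand{\bigF}{\mathcal{F}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\tl}{\widetilde{\ell}}

\newtheorem{Tm}{Theorem}[section]
\newtheorem{Pn}[Tm]{Proposition}
\theoremstyle{definition}
\newtheorem{Dn}[Tm]{Definition}
\newtheorem{Rk}[Tm]{Remark}
\numberwithin{equation}{section}

\keywords{V\aa ge inequality, Wick product, full Fock space,
non-commutative stochastic distributions}
\subjclass{Primary: 60H40. Secondary: 46A11, 46H05}
\title[The non-commutative V\aa ge inequality]
{A short proof of the V\aa ge inequality for non-commutative
stochastic distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem
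of Alpay and Salomon that the non-commutative Kondratiev space is
nuclear and satisfies a V\aa ge inequality. The inequality comes
from one application of the Cauchy--Schwarz inequality to a finite
sum, and this yields the best constant. The same estimate shows
that the Wick product is jointly continuous on this space.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we simplify the proof of the main theorem of
\cite{AS}, which concerns a space $\tS_{-1}$ of non-commutative
stochastic distributions. To place it in context, recall that
Kondratiev's space $\mathcal S_{-1}$ is an increasing union of
Hilbert spaces, and that an inequality of V\aa ge \cite{Vage} makes
Wick multiplication by a fixed element bounded on all but finitely
many of them; see \cite{HOUZ}. Alpay and Salomon extended the
inequality to other commutative algebras in \cite{AS1}, to
convolution on semigroups in \cite{AS2}, and to the full Fock space
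in \cite{AS}. For applications of the last case, see \cite{AS} for
linear systems and \cite{AJS} for free stochastic processes.

The introduction has three parts. We first state the theorem, then
review the earlier proofs, and finally describe our argument and
the plan of the paper.

\subsection{The theorem of Alpay and Salomon}
Let $\tl$ be the set of words in the letters $z_1,z_2,\ldots$. For
$\alpha=z_{i_1}\cdots z_{i_k}$ write
$(2\mathbb N)^\alpha=(2i_1)\cdots(2i_k)$, and for
$f,g:\tl\to\mathbb C$ set
\[
\|f\|_p^2=\sum_{\alpha\in\tl}|f_\alpha|^2(2\mathbb N)^{-\alpha p},
\qquad
(f\otimes g)_\gamma=\sum_{\alpha\beta=\gamma}f_\alpha g_\beta .
\]
The $f$ with $\|f\|_p<\infty$ form a full Fock space
$\Gamma(\bigH_{-p})$. The test functions form the Fr\'echet space
$\tS_1=\bigcap_{p\in\mathbb N}\Gamma(\bigH_p)$, and the
distributions form its strong dual
$\tS_{-1}=\bigcup_{p\in\mathbb N}\Gamma(\bigH_{-p})$. The following
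is \cite[Theorem 4.1]{AS}; $\zeta$ is the Riemann zeta function.

\begin{Tm}[Alpay and Salomon, 2013]\label{AStheorem}\mbox{}
\begin{enumerate}[(a)]
\item $\tS_1$ and $\tS_{-1}$ are nuclear.
\item If $q\ge p+2$, the Hilbert--Schmidt norm $B_{q-p}$ of the
inclusion $\Gamma(\bigH_q)\hookrightarrow\Gamma(\bigH_p)$ satisfies
\[
B_{q-p}^2=\sum_{\alpha\in\tl}(2\mathbb N)^{-\alpha(q-p)}
=\frac{1}{1-2^{-(q-p)}\zeta(q-p)}.
\]
\item If $q\ge p+2$, $f\in\Gamma(\bigH_{-p})$ and
$g\in\Gamma(\bigH_{-q})$, then both $\|f\otimes g\|_q$ and
$\|g\otimes f\|_q$ are at most $B_{q-p}\|f\|_p\|g\|_q$.
\end{enumerate}
\end{Tm}

In \cite[Theorem 3.3]{AS} the numbers $2n$ are replaced by any
$a_n\ge1$ such that $\sum_na_n^{-d}<1$ for some $d\in\mathbb N$,
and the range is $q\ge p+d$. We prove this general form as well.

\subsection{The earlier proofs}
The proofs of the inequality in \cite{AS},
\cite[Theorem 3.3]{AS1} and \cite[Lemma 3.5]{AS2} follow the
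pattern of \cite[p.~118]{HOUZ} and have two stages. The first is
Young's inequality $\ell^1*\ell^2\subseteq\ell^2$ with weights. It
is obtained by expanding a square into a triple sum, changing the
order of summation, and applying the Cauchy--Schwarz inequality to
two translates of $g$. The second stage bounds the weighted
$\ell^1$ norm of $f$ by $B_{q-p}\|f\|_p$, by the Cauchy--Schwarz
inequality again. However Young's inequality is proved, the second
stage remains, and it requires $B_{q-p}<\infty$.

Ji and Lytvynov \cite[Theorem 5.2]{JL} later proved a V\aa ge
inequality on deformed Fock spaces with no Hilbert--Schmidt
assumption. They first estimate products of homogeneous tensors,
and then sum over the degrees. On the full Fock space their result
reads
\[
\|f\otimes g\|_{(r)}\le\Big(\frac{r}{r-t}\Big)^{1/2}
\|f\|_{(t)}\|g\|_{(r)},\qquad r>t\ge1,
\]
where $\|f\|_{(r)}^2=\sum_kr^{-k}\|f^{(k)}\|^2$ and $f^{(k)}$ is
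the component of degree $k$. This is the closest earlier result to
Theorem \ref{ineq} below. Indeed that theorem, constant included,
can be deduced from it by rescaling the one-particle norm and
comparing norms. What we contribute there is the proof, together
with the observation that the constant is optimal.

\subsection{The present approach and an outline of the paper}
We estimate one coefficient of $f\otimes g$ at a time. The
coefficient at $\gamma$ is a sum over the prefixes of $\gamma$, and
a word has at most one prefix of each length. The Cauchy--Schwarz
inequality applied to this finite sum therefore costs only a
geometric series, and the sum over $\gamma$ then factors exactly.
Neither Young's inequality nor a reduction to homogeneous tensors
is needed. In the setting of Theorem \ref{AStheorem} we get (c) for
every $q>p$, with the best constant $(1-2^{-(q-p)})^{-1/2}$.

Part (b) is another geometric series; it replaces the theorem on
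second quantization and the multinomial computation of \cite{AS}.
For the topological statements we write down the seminorms of the
strong dual. This replaces the theorems quoted in \cite{AS} on
duals of nuclear spaces, on inductive limits, and on separately
continuous bilinear maps.

The devices we use are classical. Estimating a single coefficient
of a convolution by H\"older's inequality is the standard way to
show that a weighted $\mathbf L^p$ space is an algebra; see
\cite{Wermer,Kuz,MGR}. Kupsch and Smolyanov \cite{KS} use such an
estimate, degree by degree, in tensor algebras. The seminorms of
Proposition \ref{seminorms} are those of the projective description
of duals of K\"othe spaces \cite{BMS}; we prove the case we need.

Section 2 contains the definitions. In Section 3 we prove the
inequality and nuclearity for general weights. In Section 4 we
deduce Theorem \ref{AStheorem} and the continuity of the product.

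\section{The weighted Fock spaces and the Wick product}

The set $\tl$ is a monoid under concatenation, with the empty word
as unit, and $|\alpha|$ denotes the length of $\alpha$. Fix real
numbers $a_n\ge1$, $n\in\mathbb N$, and let $a_*=\inf_na_n$. For
$\alpha=z_{i_1}\cdots z_{i_k}$ put
$b_\alpha=a_{i_1}\cdots a_{i_k}$, the empty product being $1$. Then
\begin{equation}\label{weights}
b_{\alpha\beta}=b_\alpha b_\beta
\qquad\text{and}\qquad
b_\alpha\ge a_*^{|\alpha|}\ge1 .
\end{equation}

A \emph{weight} is a function $v:\tl\to[0,\infty)$. Products and
powers of weights are taken pointwise. We write
\[
N_v(f)^2=\sum_{\alpha\in\tl}v_\alpha|f_\alpha|^2,
\qquad \|f\|_p=N_{b^{-p}}(f)\quad(p\in\mathbb R),
\]
and denote by $\mathbf L^2(\tl,v)$ the Hilbert space with norm
$N_v$, in which coordinates with $v_\alpha=0$ are ignored. The
indicator function of the word $\alpha$ is denoted by $e_\alpha$.

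Let $\bigK_p=\mathbf L^2(\mathbb N,a_n^p)$, with coordinate vectors
$e_n$. The tensors $e_{i_1}\otimes\cdots\otimes e_{i_k}$ form an
orthogonal basis of the full Fock space
$\Gamma(\bigK_p)=\bigoplus_{k\ge0}\bigK_p^{\otimes k}$, and their
squared norms are $(a_{i_1}\cdots a_{i_k})^p$. Identifying them
with the $e_\alpha$ gives
\[
\Gamma(\bigK_p)=\mathbf L^2(\tl,b^p).
\]
Thus $\|\cdot\|_p$ is the norm of $\Gamma(\bigK_{-p})$, as in
\cite{AS}. For $q>p$, the inclusion
$\Gamma(\bigK_q)\hookrightarrow\Gamma(\bigK_p)$ is the operator
called $\Gamma(T_{q,p})$ there.

\begin{Dn}
Let $\bigF=\bigcap_{p\in\mathbb N}\Gamma(\bigK_p)$, with the
increasing norms $N_{b^p}$. Its dual, for the pairing
$\langle f,\varphi\rangle=\sum_\alpha f_\alpha\varphi_\alpha$, is
$\bigF'=\bigcup_{p\in\mathbb N}\Gamma(\bigK_{-p})$. We give
$\bigF'$ the strong topology, defined by the seminorms
$\sup_{\varphi\in M}|\langle f,\varphi\rangle|$, where
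$M\subseteq\bigF$ is bounded and non-empty.
\end{Dn}

\begin{Dn}
The Wick product of $f,g:\tl\to\mathbb C$ is given by the finite
sums $(f\otimes g)_\gamma=\sum_{\alpha\beta=\gamma}f_\alpha g_\beta$.
\end{Dn}

We use the Hilbert space form of the definition of nuclearity. A
space whose topology is given by a directed family of Hilbertian
seminorms is \emph{nuclear} if each of them is dominated by another
for which the canonical map between the associated Hilbert spaces
is Hilbert--Schmidt.

\section{Prefixes and an inequality for the tensor product}

\begin{Tm}\label{ineq}
Assume that $a_*>1$, and for $s>0$ let $C_s=(1-a_*^{-s})^{-1/2}$.
If $q>p$, $f\in\Gamma(\bigK_{-p})$ and $g\in\Gamma(\bigK_{-q})$,
then
\begin{equation}\label{vage}
\|f\otimes g\|_q\le C_{q-p}\|f\|_p\|g\|_q,
\qquad
\|g\otimes f\|_q\le C_{q-p}\|f\|_p\|g\|_q .
\end{equation}
\end{Tm}

\begin{proof}
Let $s>0$. A word $\gamma$ has exactly one factorization
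$\gamma=\alpha\beta$ with $|\alpha|=k$ for each $0\le k\le|\gamma|$.
So \eqref{weights} gives
$\sum_{\alpha\beta=\gamma}b_\alpha^{-s}\le\sum_{k\ge0}a_*^{-ks}=C_s^2$,
and by the Cauchy--Schwarz inequality
\begin{equation}\label{key}
|(f\otimes g)_\gamma|^2
=\Big|\sum_{\alpha\beta=\gamma}b_\alpha^{-s/2}\cdot
b_\alpha^{s/2}f_\alpha g_\beta\Big|^2
\le C_s^2\sum_{\alpha\beta=\gamma}b_\alpha^{s}|f_\alpha|^2|g_\beta|^2 .
\end{equation}
Take $s=q-p$, multiply by $b_\gamma^{-q}=b_\alpha^{-q}b_\beta^{-q}$
and sum over $\gamma$:
\[
\|f\otimes g\|_q^2\le C_s^2\sum_{\alpha,\beta\in\tl}
b_\alpha^{-p}|f_\alpha|^2\,b_\beta^{-q}|g_\beta|^2
=C_s^2\|f\|_p^2\|g\|_q^2 .
\]
Writing all words backwards preserves the norms and reverses the
order of the product, which gives the second inequality.
\end{proof}

We turn to the constant used in \cite{AS}. For $s>0$ set
\[
\sigma_s=\sum_{n\in\mathbb N}a_n^{-s}
\qquad\text{and}\qquad
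B_s=\Big(\sum_{\alpha\in\tl}b_\alpha^{-s}\Big)^{1/2}.
\]

\begin{Pn}\label{HS}
If $\sigma_s<1$, then $B_s^2=(1-\sigma_s)^{-1}$. For every weight
$v$, the inclusion
$\mathbf L^2(\tl,vb^s)\hookrightarrow\mathbf L^2(\tl,v)$ then has
Hilbert--Schmidt norm at most $B_s$, with equality if $v$ has no
zeros.
\end{Pn}

\begin{proof}
The words of length $k$ contribute
$\sum_{i_1,\ldots,i_k}a_{i_1}^{-s}\cdots a_{i_k}^{-s}=\sigma_s^k$
to $B_s^2$, and the formula follows. The vectors
$(v_\alpha b_\alpha^s)^{-1/2}e_\alpha$ with $v_\alpha>0$ form an
orthonormal basis of $\mathbf L^2(\tl,vb^s)$, and their squared
norms in $\mathbf L^2(\tl,v)$ are $b_\alpha^{-s}$.
\end{proof}

Let $V$ be the set of weights $v$ such that $vb^p$ is bounded for
every $p\in\mathbb N$. It is closed under sums and under
multiplication by $b$. The next proposition takes the place of the
theorem, quoted in \cite{AS}, that the strong dual of a nuclear
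Fr\'echet space is nuclear.

\begin{Pn}\label{seminorms}
If $\sigma_d<1$ for some $d\in\mathbb N$, the seminorms $N_v$,
$v\in V$, define the strong topology of $\bigF'$.
\end{Pn}

\begin{proof}
If $v\in V$, the set
$M=\{(\sqrt{v_\alpha}\,x_\alpha)_\alpha:\sum_\alpha|x_\alpha|^2\le1\}$
is bounded in $\bigF$, and
$N_v(f)=\sup_{\varphi\in M}|\langle f,\varphi\rangle|$. Conversely,
given a non-empty bounded $M\subseteq\bigF$, put
$v_\alpha=b_\alpha^d\sup_{\varphi\in M}|\varphi_\alpha|^2$. Then
$v\in V$, because
$v_\alpha b_\alpha^p\le\sup_{\varphi\in M}N_{b^{p+d}}(\varphi)^2$,
and for $\varphi\in M$
\[
|\langle f,\varphi\rangle|\le
\sum_{\alpha\in\tl}b_\alpha^{-d/2}\sqrt{v_\alpha}\,|f_\alpha|
\le B_dN_v(f).\qedhere
\]
\end{proof}

We can now prove \cite[Theorem 3.3]{AS}. Its hypothesis,
``nuclear of index $d$'', means that $d$ is the least integer with
$\sigma_d<1$.

\begin{Tm}\label{general}
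Assume that $\sigma_d<1$ for some $d\in\mathbb N$. Then $\bigF$ and
$\bigF'$ are nuclear, and $a_*>1$. For $s=q-p\ge d$,
\[
C_s\le B_s=\|\Gamma(T_{q,p})\|_{HS}=(1-\sigma_s)^{-1/2}.
\]
In particular, for $q\ge p+d$ both inequalities \eqref{vage} hold
with the constant $\|\Gamma(T_{q,p})\|_{HS}$.
\end{Tm}

\begin{proof}
For $s\ge d$ we have
$a_*^{-s}=\sup_na_n^{-s}\le\sigma_s\le\sigma_d<1$. Hence $a_*>1$
and $C_s\le(1-\sigma_s)^{-1/2}$. The equalities are Proposition
\ref{HS} with $v=b^p$, and the last assertion follows from Theorem
\ref{ineq}.

The topologies of $\bigF$ and $\bigF'$ are given by the seminorms
$N_v$, with $v$ in $\{b^p:p\in\mathbb N\}$ and in $V$ respectively.
Both families are directed and closed under $v\mapsto vb^d$. Both
spaces contain all the $e_\alpha$, so the Hilbert space associated
with $N_v$ is $\mathbf L^2(\tl,v)$. Nuclearity is now Proposition
\ref{HS} with $s=d$.
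\end{proof}

The rest of this section is not needed for Theorem \ref{AStheorem}.
It shows that Theorem \ref{ineq} cannot be improved in its
hypothesis or in its constant. The test function $f$ below is a
truncated Szeg\H{o} kernel in one letter.

\begin{Pn}\label{sharp}
Let $s=q-p>0$. Suppose that one of the inequalities \eqref{vage}
holds for all finitely supported $f$ and $g$, with a finite
constant $C$ in place of $C_s$. Then $a_*>1$ and $C\ge C_s$.
\end{Pn}

\begin{proof}
Fix $n$, and put $t=a_n^{-s}$ and $x_k=a_n^{kq/2}e_{z_n^k}$. The
$x_k$ are orthonormal in $\Gamma(\bigK_{-q})$, and satisfy
$\|x_k\|_p^2=t^{-k}$ and $x_j\otimes x_k=x_{j+k}$. For integers
$L>K\ge0$ let
\[
f=\sum_{k=0}^Kt^kx_k,\qquad g=\sum_{j=0}^{L-1}x_j,\qquad
S=\sum_{k=0}^Kt^k .
\]
Then $\|f\|_p^2=S$ and $\|g\|_q^2=L$. For $K\le m<L$, the
coefficient of $x_m$ in $f\otimes g=g\otimes f$ is $S$. Hence
$(L-K)S^2\le C^2SL$, and $L\to\infty$ gives $S\le C^2$. Taking the
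supremum over $n$, and then over $K$, we get
$\sum_{k\ge0}a_*^{-ks}\le C^2$.
\end{proof}

\begin{Rk}
The count of prefixes serves only to improve the constant. Since
$\alpha$ and $\gamma$ determine $\beta$, one has trivially
$\sum_{\alpha\beta=\gamma}b_\alpha^{-s}\le B_s^2$, which gives
\eqref{key}, and hence \eqref{vage}, with $B_s$ whenever $B_s$ is
finite. In this form the argument also applies to the free
commutative monoid, where it proves V\aa ge's original inequality.
\end{Rk}

\section{The non-commutative Kondratiev space as a topological
algebra}

For $a_n=2n$ we have $b_\alpha=(2\mathbb N)^\alpha$,
$\bigK_p=\bigH_p$, $\bigF=\tS_1$ and $\bigF'=\tS_{-1}$. The
preceding section then yields the main theorem.

\begin{Tm}\label{main}
Statements (a), (b) and (c) of Theorem \ref{AStheorem} hold.
Moreover, for all $q>p$, $f\in\Gamma(\bigH_{-p})$ and
$g\in\Gamma(\bigH_{-q})$,
\[
\max\big(\|f\otimes g\|_q,\|g\otimes f\|_q\big)
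\le\frac{\|f\|_p\|g\|_q}{\sqrt{1-2^{-(q-p)}}},
\]
and the constant is the best possible for each of the two products.
\end{Tm}

\begin{proof}
Here $a_*=2$ and $\sigma_s=2^{-s}\zeta(s)$ for $s>1$, so that
$\sigma_2=\pi^2/24<1$. Theorem \ref{general} with $d=2$ gives (a),
(b) and (c). The remaining assertions are Theorem \ref{ineq} and
Proposition \ref{sharp}.
\end{proof}

For instance, $C_2^2=4/3$ while $B_2^2=24/(24-\pi^2)\approx1.70$,
and $C_1^2=2$ while $B_1=\infty$.

Finally, summing \eqref{key} against another weight gives the
continuity of the product, which for $\tS_{-1}$ is
\cite[Theorem 4.3]{AS}.

\begin{Tm}
Let $a_n\ge1$ satisfy $\sigma_d<1$ for some $d\in\mathbb N$. Then
the Wick product is jointly continuous from $\bigF'\times\bigF'$ to
$\bigF'$ for the strong topology. In particular $\tS_{-1}$ is a
topological algebra.
\end{Tm}

\begin{proof}
We have $a_*>1$ by Theorem \ref{general}, so $\bigF'$ is closed
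under the product by Theorem \ref{ineq}. Given $v\in V$, put
\[
u_\alpha=\sup\{\sqrt{v_\gamma}:\gamma\in\tl,\ b_\gamma\ge b_\alpha\}.
\]
Then $u_\alpha b_\alpha^p\le\sup_\gamma(v_\gamma b_\gamma^{2p})^{1/2}$
for every $p\in\mathbb N$, so $u\in V$. Since
$b_{\alpha\beta}\ge\max(b_\alpha,b_\beta)$, we have
$v_{\alpha\beta}\le u_\alpha u_\beta$. Multiplying \eqref{key},
with $s=1$, by $v_\gamma$ and summing over $\gamma$, we obtain
\[
N_v(f\otimes g)\le C_1N_{ub}(f)N_u(g),\qquad f,g\in\bigF'.
\]
As $u,ub\in V$, Proposition \ref{seminorms} shows that the product
is jointly continuous.
\end{proof}

\end{document}
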